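# Bayesian Representation of Repeated Play by Types: Harsanyi and Kuhn Revisited

Claude

*Autonomous unpublished manuscript*

**Abstract**

The distribution of play in a repeated game can be written in many ways as an average over types of players. Jackson, Kalai and Smorodinsky (1999) studied natural representations of a stochastic process, whose components are learnable and sufficient for prediction, and proposed them as an endogenous definition of types. We show that such types need not exist. The repeated coordination game has a subgame-perfect equilibrium whose play has a natural representation but has no natural representation by types, however the types are correlated. We determine exactly which move structures permit this failure. When positive action probabilities are bounded away from zero, correlated natural types do exist if there are only countably many long-run patterns. Independent natural types are much rarer: generically, they exist only if the long-run pattern is fixed at a finite time.

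## 1 Introduction

Following Harsanyi (1967–68), uncertainty about the players of a repeated game is modeled in two steps. Nature draws their types, and each player then follows the strategy of his type. The distribution of play becomes an average $\mu=\int\mu_\theta\,d\lambda(\theta)$. Observed play does not identify this decomposition. By Kuhn's theorem (Kuhn (1953), Aumann (1964)), the same behavior can be attributed to one type who randomizes or to many types who never do. Conclusions about learning can depend on the choice (Nyarko (1998)).

Jackson, Kalai and Smorodinsky (1999), henceforth JKS, offered a principle for choosing. The components should be *learnable*, so that an observer comes to forecast as if she knew $\theta$. They should also be *sufficient for prediction*, so that once $\theta$ is known, early history says nothing more about the remote future. JKS related these requirements to the tail field of the process and to a condition they called asymptotic reverse-mixing. In their closing section they suggested that such a representation could define types endogenously, as an alternative to the constructions of Harsanyi and of Mertens and Zamir (1985).

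This paper asks whether that can be done. A component of a representation is an arbitrary distribution. A component that describes types must satisfy one more restriction: given the types and the history, the players randomize independently.

**Example 1:** Two players choose signs $a_t,b_t\in\{-1,1\}$. In the first period both toss fair coins. Afterwards both play $a_1b_1$ forever. The tail field has two atoms. Conditional on either atom the first actions are perfectly correlated, so neither component comes from a strategy profile. The defect is easily repaired by including the first actions in the types.

When the tail field is rich, correlation can appear in infinitely many periods, and this repair destroys learnability. There is, however, an obvious alternative. If the tail is learnable, the correlation $\eta$ in a late period is small. Let the types share a random sign $s$, and let the two actions have means $\delta s$ and $(\eta/\delta)s$, where $|\eta|\ll\delta\ll1$. This produces the required correlation while hardly changing anyone's forecast. One might therefore expect the restriction to be harmless. Our main theorem shows that neither this repair nor any other works in general.

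**The Results.** Call types *natural* if they form a learnable representation that is sufficient for prediction.

Theorem 1 constructs a subgame-perfect equilibrium of the repeated $2\times2$ coordination game whose tail representation is natural, but which has no natural types. The types may be correlated in any way, and they are not required to optimize.

Theorem 2 concerns independent types, which is what Kuhn's theorem provides. These can fail even when players move one at a time and correlated natural types exist. The failure persists if types need only determine the tail with positive probability, and need only be learned in most periods. Together, the two theorems classify the move structures for which the proposal of JKS always succeeds.

Theorem 3 is positive. Under a lower bound on positive action probabilities, correlated natural types exist whenever there are countably many long-run patterns, and their existence survives absolutely continuous changes of the distribution.

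Theorem 4 shows that independent types have no such stability. Unless the long-run pattern is fixed at a finite time, a generic absolutely continuous perturbation of uniformly mixed play has no natural independent types. If the pattern is never fixed, the only independent types that are sufficient for prediction are Kuhn's pure strategies.

**Relationship to Earlier Work.** The closest work after JKS is Al-Najjar and Shmaya (2014), who prove that the ergodic and tail representations of a stationary process are learned on a set of periods of density one. Noguchi (2015) characterizes the sets of measures with which one prior can merge. These papers do not ask whether a given play has a natural representation by strategy profiles. The impossibility theorems of Foster and Young (2001) and Nachbar (2005) concern a conflict between prediction and optimization or richness of beliefs. The conflict here involves neither.

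Our constructions use familiar tools from information theory. These are the one-time pad (Shannon (1949)), the gap between a strong and a weak receiver (Wyner (1975)), list decoding (Elias (1957)), and selection from a list by a short random check (Guruswami (2003), Langberg (2004)). Theorem 2 also uses the principle that independent agents cannot create a common secret by public discussion (Maurer (1993), Ahlswede and Csiszár (1993)). It is known that conditioning can enlarge a tail field; see von Weizsäcker (1983) and Rebeschini and van Handel (2015). In Theorem 1 this happens for *every* learnable refinement of the tail under which the players randomize independently.

## 2 Definitions

There are finitely many players. In period $t$, player $i$ has a finite action set $A^i_t$. He *has a choice* if this set has at least two elements. Actions are publicly observed. Let $\Omega=\prod_t\prod_iA^i_t$. Write $\mathcal G_s^t$ for the $\sigma$-field generated by periods $s,\dots,t$, and put $\mathcal F_t=\mathcal G_1^t$. The tail field is $\bigcap_n\mathcal G_n^\infty$.

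A behavior strategy profile $\sigma$ induces a distribution on $\Omega$, which we call its *play*. A distribution is a play exactly when, after each history of positive probability, the next actions are independent across players. A profile is *bounded* if, for some $c>0$, every joint action at every history has probability either zero or at least $c$. We use the distance $\|\nu-\nu'\|=\sup_B|\nu(B)-\nu'(B)|$.

### Natural Representations

A *representation* of $\mu$ is a probability space $(\Theta,\lambda)$ and a measurable family of distributions with $\mu=\int\mu_\theta\,d\lambda(\theta)$. The next two definitions are those of JKS.

**Definition:** A distribution $\nu$ is *sufficient for prediction* if, for every $t$,
$$\lim_{n\to\infty}\ \sup_{B\in\mathcal G_n^\infty}|\nu(B\mid\mathcal F_t)-\nu(B)|=0\qquad\nu\text{-a.s.}$$

By the martingale and reverse martingale theorems, this holds if and only if the tail field is trivial under $\nu$.

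**Definition:** $\mu$ *merges* with $\nu$ if, for every $\ell$,
$$\lim_{t\to\infty}\ \sup_{n\ge t}\ \max_{B\in\mathcal G_n^{n+\ell}}|\mu(B\mid\mathcal F_t)-\nu(B\mid\mathcal F_t)|=0\qquad\nu\text{-a.s.}$$

A representation is *learnable* if $\mu$ merges with almost every $\mu_\theta$. It is *natural* if, in addition, almost every $\mu_\theta$ is sufficient for prediction. Our negative results use only the next-period discrepancy
$$d_t(\mu,\nu)=\max_{B\in\mathcal G_{t+1}^{t+1}}|\mu(B\mid\mathcal F_t)-\nu(B\mid\mathcal F_t)|.$$

The *tail representation* is obtained by conditioning $\mu$ on the tail field. Almost all its components are sufficient for prediction (JKS, Theorem 1; see also Berti and Rigo (2007)). If it is learnable, then $\mu$ is asymptotically reverse-mixing (JKS, Theorem 2).

We repeatedly use the theorem of Blackwell and Dubins (1962): if $\nu\ll\mu$, then $\|\mu(\cdot\mid\mathcal F_t)-\nu(\cdot\mid\mathcal F_t)\|\to0$ almost surely under $\nu$.

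### Types

**Definition:** A *type space* for $\mu$ is a representation in which each $\mu_\theta$ is the play of a profile $\sigma^\theta$, depending measurably on $\theta$. The types are *independent* if $(\Theta,\lambda)=\prod_i(\Theta^i,\lambda^i)$ and player $i$'s strategy depends only on $\theta_i$. We say that $\mu$ *has natural types* if some type space for $\mu$ is a natural representation.

Any strategy profile in a common-prior Bayesian game with these observed actions gives a type space. Payoffs, private information about other types, and optimality are left unrestricted.

The likelihood of a history $h$ is a product with one factor for each player. Independent types therefore remain independent given $h$. We denote their posteriors by $\lambda_h^i$. The density of $\lambda_h^i$ with respect to $\lambda^i$ is proportional to the likelihood of player $i$'s own actions along $h$.

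## 3 The Main Theorems

In the coordination game, two players simultaneously choose $a,b\in\{-1,1\}$ and each receives $ab$.

**Theorem 1:** The repeated coordination game has a bounded profile, subgame-perfect for every discount factor, whose play $\mu$ has the following properties.

1. The tail representation of $\mu$ is natural.
2. There is an event $\Omega_0$ with $\mu(\Omega_0)=1$ such that every play $\nu$ that is sufficient for prediction and has $\nu(\Omega_0)=1$ satisfies
$$d_t(\mu,\nu)>1/128\quad\text{for infinitely many }t,\qquad\nu\text{-a.s.}$$

In particular, $\mu$ has no natural types.

The last assertion follows because almost every component of any representation is concentrated on $\Omega_0$. In fact, in any type space, almost every type profile violates one of the two requirements.

When players move one at a time, every distribution is a play, so the tail representation is a type space. The next theorem shows that the correlation in these types may be indispensable.

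**Theorem 2:** There is a play $\mu$ of two players who move one at a time, with the following properties.

1. Its tail field is generated, up to null sets, by a random variable $Y$. Given $Y$, the moves are independent coin tosses, and these components form a natural type space.
2. In any independent type space for any $\mu'\ll\mu$, and for any measurable guess $F(\theta)$, the event
$$F(\theta)=Y\quad\text{and}\quad\frac1T\sum_{t<T}d_t(\mu,\mu_\theta)\longrightarrow0$$
has probability zero.

In particular, no $\mu'\ll\mu$ has natural independent types.

These theorems yield a classification.

**Corollary 1:** Fix the action sets, and consider the plays whose tail representation is natural.

1. All of them have natural types if and only if there are only finitely many periods in which two or more players have a choice.
2. All of them have natural independent types if and only if at most one player has a choice in infinitely many periods.

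### Countably Many Patterns

A tail component is absolutely continuous with respect to $\mu$ when it corresponds to an atom of the tail field. A purely atomic tail is thus the setting of the absolute continuity assumption in Kalai and Lehrer (1993). In this setting, correlation among types is enough.

**Theorem 3:**

1. If $\mu$ is the play of a bounded profile and its tail field is purely atomic, then $\mu$ has natural types, with $\mu_\theta\ll\mu$ for almost every $\theta$.
2. If $\rho$ has a natural type space consisting of bounded profiles, then every $\mu\ll\rho$ has natural types.

### Generic Plays

Consider two players who move simultaneously, with fixed action sets $A^1,A^2$ of size at least two. Let $\mu$ be the play of a profile that gives every joint action probability at least $c>0$ at every history.

Call a history $h$ *settled* if $\mu(\cdot\mid h)$ has a trivial tail. Let $S$ be the event that a settled history is reached. Let $\mathcal C$ be the set of plays absolutely continuous with respect to $\mu$. It is a closed subset of $L^1(\mu)$, and hence a complete metric space.

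**Theorem 4:**

1. If $\mu(S)=1$, every play in $\mathcal C$ has natural independent types.
2. If $\mu(S)<1$, there is a dense $G_\delta$ subset of $\mathcal C$, consisting of plays equivalent to $\mu$, none of which has natural independent types. For each $\mu'$ in this subset, every independent type space whose components are sufficient for prediction satisfies
$$E\Big[1-\max_a\sigma_i^\theta(a\mid h)\ \Big|\ h\Big]\le|A^i|^2\,\mu'(S\mid h)\tag{1}$$
for both players and every history $h$.

If no history is settled, the right side of (1) vanishes. The types must then use pure actions throughout the play.

**Example 2:** Player 1 draws a coin with probability of heads $1/3$ or $2/3$ and tosses it forever. Player 2 tosses a fair coin. This play has obvious natural independent types, and its tail has two atoms. No history is settled. By Theorem 4, there are plays arbitrarily close to it, with the same null sets and the same two long-run patterns, for which independent types are sufficient only if they are pure. By Theorem 3, all these plays still have correlated natural types.

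## 4 Discussion of Independence and Merging

The repair suggested in the introduction has a side effect. Suppose the required correlation $\eta$ depends on the early history. An observer who knows the type sees this dependence in the second player's mean $(\eta/\delta)s$. Learnability forces $\delta$ toward zero, so the dependence is amplified without bound.

In Theorem 1, the correlations in each stage of play encode the preceding stage. An observer who knows only the tail cannot read this message. Amplification allows an observer who knows the types to read it. She can then work backward from the remote future to the early play, which is incompatible with sufficiency. The proof shows that this amplification occurs for arbitrary history-dependent strategies.

Theorem 2 uses amplification differently. A player who conveys information about $Y$ while randomizing almost fairly must know much more than he conveys. In the example, both players would learn a component of $Y$, up to a short list, before an outside observer does. Conditionally independent types cannot share such a secret.

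There are two formulations of merging in JKS. One is the definition in Section 2. The other, from Kalai and Lehrer (1994), asks only that $d_t(\mu,\nu)\to0$. Lemma 1 of the 1998 discussion paper asserts that they are equivalent. They are not.

**Example 3:** Under $\mu$, fair coins are tossed in blocks of rapidly increasing odd lengths, and each block is followed by a report of its majority. Under $\nu$, every block is conditioned to have a majority of heads. Lemma 2 in the Appendix gives $d_t(\mu,\nu)\to0$ almost surely under $\nu$. Yet at the start of each block, the two forecasts of the next report differ by $1/2$.

We prove every existence statement for the stronger formulation and every impossibility statement for the weaker one. All our results therefore hold under either.

## 5 Additional Remarks

The atomicity assumption in Theorem 3 cannot be replaced by slow growth of information. If the mutual information between the tail and $\mathcal F_t$ is bounded, the tail is purely atomic. By inserting idle periods between the stages in Theorem 1, we can make this information diverge as slowly as we wish.

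The results also bear on the interpretation of independent types. A modeler may have good reasons to assume them. Theorems 2 and 4 show that they cannot in general be recovered from observed play by the criteria of learning and prediction.

Two questions remain open. We have classified move structures, and generic plays in the independent case, but we do not have a necessary and sufficient condition for an individual play to have natural types. We also do not know whether a natural tail representation guarantees correlated types that are sufficient for prediction and are learned on a set of periods of density one. For independent types, Theorem 2 answers this question negatively.

## Appendix: Proofs

We identify bits with signs when convenient. The first lemma supplies the codes used in both constructions.

**Lemma 1:** Let $N=Kn$, and divide $\{1,\dots,N\}$ into consecutive blocks $J_1,\dots,J_K$ of length $n$. There are vectors $f(w)\in\{-1,1\}^N$, indexed by $w\in\{0,1\}^K$, such that for every $u\in\mathbb R^N$ the list
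$$L(u)=\Big\{w:\ \sum_{j=1}^K\Big|\sum_{t\in J_j}u_tf_t(w)\Big|>3\sqrt K\,\|u\|_2\Big\}$$
has fewer than $n$ elements.

**Proof:** Choose all the $f_t(w)$ as independent fair signs. Fix distinct words $w_1,\dots,w_n$ and signs $s_{ij}$. For $t\in J_j$, put $X_t=\sum_is_{ij}f_t(w_i)$. The $X_t$ are independent, and each is a sum of $n$ fair signs. With $G$ an independent standard normal variable,
$$Ee^{X_t^2/4n}=Ee^{GX_t/\sqrt{2n}}\le Ee^{G^2/4}=\sqrt2 .$$
Hence $\|X\|_2^2>9nN$ has probability at most $2^{N/2}e^{-9N/4}$. There are at most $2^{2N}$ choices of words and signs, and $2^{5/2}<e^{9/4}$. Some code therefore satisfies $\|X\|_2\le3n\sqrt K$ for all these choices.

If $L(u)$ contained $n$ words, suitable signs would give $\langle u,X\rangle>3n\sqrt K\|u\|_2$. This contradicts the Cauchy–Schwarz inequality. ∎

**Lemma 2:** Let $z_1,\dots,z_n$ be independent fair signs, with $n$ odd. Outside an event of probability $O(n^{-1/16})$, conditioning on the sign of their sum changes the forecast of every $z_t$, given its predecessors, by $O(n^{-1/16})$.

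**Proof:** For a sign $s$, let $M_s(h)$ be the probability that the sum has sign $s$, given the initial segment $h$. Conditioning on $s$ changes the next forecast by
$$\frac{|M_s(h,1)-M_s(h,-1)|}{4M_s(h)}.$$
If $r$ tosses remain, the numerator is at most the largest atom of a sum of $r-1$ fair signs. It is therefore $O(r^{-1/2})$.

By optional stopping, the probability that $M_s$ falls below $n^{-1/16}$ and the final sign is $s$ is at most $n^{-1/16}$. Outside these two events, the change is $O(n^{-1/16})$ whenever $r>n^{1/4}$.

Except with probability $O(n^{-1/4})$, the final sum exceeds $2n^{1/4}$ in absolute value. Its sign is then already certain when $r\le n^{1/4}$, and the change is zero. ∎

### Proof of Theorem 1

**The profile.** A *toss* is a period in which both players randomize fairly. To *draw* a string of bits, the players toss and record player 1's actions.

Play is divided into stages. In stage $k$, the players *announce* a sign $s$ as follows. They toss $k$ times, and the products $a_tb_t$ select one of the next $2^k$ periods. In the selected period both play $s$. In the other periods they toss. The selection is a jointly controlled lottery, as in Aumann and Maschler (1995).

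Let $T_k$ be the last period of stage $k$, with $T_0=0$. Stage $k$ will produce a bit string $V_k$ of fixed length at most $2T_k$, with $V_0$ empty. Choose $K=K_k\ge2^k$ so large that
$$m:=\lceil\sqrt K\rceil\le K-2T_{k-1}.$$
Put $n=2K^{32}+1$ and $N=Kn$, and take a code $f$ from Lemma 1. Stage $k$ has four steps.

1. Draw $Q\in\{0,1\}^m$ and signs $\pi_1,\dots,\pi_K$. Let $W\in\{0,1\}^K$ be the string $(Q,V_{k-1})$, filled out with zeros.

2. Toss $N$ times, and number these periods $1,\dots,N$. Put
$$Z_j=\sum_{t\in J_j}a_tb_tf_t(W),\qquad Y_{k,j}=\pi_j\operatorname{sign}Z_j,\qquad Y_k=(Y_{k,1},\dots,Y_{k,K}).$$

3. Cut $W$ into pieces of $m$ bits, filling out the last with zeros. Regard them as the coefficients of a polynomial $p_W$ over the field with $2^m$ elements, with constant term $Q$. Draw a field element $r$, and announce the bits of $p_W(r)$. Let $V_k$ consist of both players' actions in step 2, the element $r$, and these announced bits.

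4. Announce all coordinates of $Y_1,\dots,Y_k$.

The same rules, applied to the actual history, define the profile off the path. The profile is bounded, and it prescribes a stage-game equilibrium after every history. Continuation payoffs depend on history only through the timing of the announcements. No unilateral deviation changes the distribution of this timing. By the one-deviation principle, the profile is subgame-perfect for every discount factor.

Let $\mu$ be its play, and put $Y=(Y_1,Y_2,\dots)$.

**The tail field.** Each coordinate of $Y$ is announced in infinitely many stages. Thus $Y$ agrees with a tail-measurable variable on all paths with correct announcements.

Conversely, fix the history through $T_{k-1}$, the actions in step 2 of stage $k$, and $r$. The map
$$(Q,\pi)\longmapsto(p_W(r),Y_k)$$
is a bijection. Indeed, $p_W(r)$ is $Q$ plus a term that does not involve $Q$, and, given $Q$, the vector $Y_k$ is obtained from $\pi$ by fixed sign changes. It follows that $(V_k,Y_k)$ is uniformly distributed and independent of $\mathcal F_{T_{k-1}}$.

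Play after $T_k$ is generated from $V_k,Y_1,\dots,Y_k$ and fresh tosses. For a tail event $B$, therefore, $\mu(B\mid\mathcal F_{T_{k-1}})$ is a function of $Y_1,\dots,Y_{k-1}$. By martingale convergence, $B$ is $Y$-measurable up to a null set. The tail components are thus the conditional laws $\mu_Y$.

**Learnability of the tail.** Each $Y_{k,j}$ is a fair sign independent of the history preceding its block, and it is determined at the end of that block. So $\mu_Y$ and $\mu$ have the same next-period forecasts outside step 2. Within block $J_j$, the only effect of conditioning on $Y$ is to fix the sign of $Z_j$.

By Lemma 2, the discrepancy is $O(n^{-1/16})$ throughout stage $k$, except with probability $O(Kn^{-1/16})=O(1/K)$. These probabilities are summable over stages. For almost every $Y$, therefore,
$$e_t:=\sup_{s\ge t}d_s(\mu,\mu_Y)\downarrow0\qquad\mu_Y\text{-a.s.}$$
Since $e_t$ is decreasing and bounded, martingale convergence also gives $\bar e_t:=E_{\mu_Y}[e_t\mid\mathcal F_t]\to0$.

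Let $t$ lie in stage $k$, and consider any window of at most $\ell+1$ periods after $t$. If an announcement is in progress at $t$, both measures complete it with the same law. Given $\mathcal F_t$, any subsequent period is a selected period with probability at most $2^{-k}$, under either measure. Couple these subsequent periods of the window, one at a time, with tosses. Both conditional laws of the window are then within $(\ell+1)(2^{-k}+\bar e_t)$ of the law obtained by completing the current announcement and tossing thereafter. Hence $\mu$ merges with $\mu_Y$, which proves part 1.

**The event $\Omega_0$.** Under $\mu$, the $Z_j$ of a stage are independent sums of $n$ fair signs. Since $EZ_j^2=n$ and $EZ_j^4\le3n^2$, Hölder's inequality gives $E|Z_j|\ge\sqrt{n/3}$. By Chebyshev's inequality,
$$\sum_{j=1}^K|Z_j|\ge\tfrac12K\sqrt n\tag{2}$$
fails with probability $O(1/K)$. Let $\Omega_0$ be the event that all announcements are correct and (2) holds in all but finitely many stages. Then $\mu(\Omega_0)=1$.

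Now let $\nu$ be the play of any profile, with $\nu(\Omega_0)=1$ and a trivial tail. Then $Y$ equals a constant $y$ almost surely under $\nu$. Let $\alpha_t,\beta_t$ be the conditional means of the two actions in period $t$ under this profile. Put $\delta=1/64$. Call a stage *quiet* if $|\alpha_t|,|\beta_t|\le\delta$ throughout step 2 and the drawing of $r$.

A stage that is not quiet contains a period with discrepancy greater than $1/128$. It is therefore enough to show that the event
$$E_\infty=\{\text{all but finitely many stages are quiet}\}$$
has $\nu$-probability zero. All probabilities below are under $\nu$.

**The strategies are correlated with the codeword.** In step 2 of stage $k$, put $g_t=y_{k,j}\pi_jf_t(W)$ for $t\in J_j$. These signs are known when step 2 begins, and almost surely
$$\sum_tg_ta_tb_t=\sum_j|Z_j|.$$
Because the players randomize independently, $a_tb_t$ has conditional mean $\alpha_t\beta_t$. The martingale sum $\sum_tg_t(a_tb_t-\alpha_t\beta_t)$ has variance at most $Kn$. It exceeds $K\sqrt n/4$ with probability at most $16/K$. By (2) and the Borel–Cantelli lemma, almost surely, in all late stages,
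$$\sum_tg_t\alpha_t\beta_t\ge\tfrac14K\sqrt n.\tag{3}$$

**An observer of step 2 obtains a short list.** At most $2K$ periods precede step 2, so there are at most $16^K$ preceding histories $h$. Let $\nu_h$ be the law of the actions in step 2 when the profile is followed after $h$. Let $\bar\nu$ be the uniform average of these laws.

Write $\bar\alpha_t,\bar\beta_t$ for the means of the two actions under $\bar\nu$, given the earlier actions *of step 2 only*. Let $\kappa_t$ be the Hellinger affinity $\sum_x\sqrt{p(x)q(x)}$ between the next-period laws $p$ and $q$ under $\nu_h$ and $\bar\nu$.

We use a standard likelihood argument, as in Barron and Cover (1991). The variable
$$\sqrt{\frac{\bar\nu(x_1,\dots,x_N)}{\nu_h(x_1,\dots,x_N)}}\ \prod_t\kappa_t^{-1}$$
has mean one under $\nu_h$, and its first factor is at least $4^{-K}$. Thus $-\sum_t\log\kappa_t>2K$ has probability at most $(4/e^2)^K$.

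The squared total variation distance between $p$ and $q$ is at most $1-\kappa_t^2\le-2\log\kappa_t$. Hence each of $(\alpha_t-\bar\alpha_t)^2$ and $(\beta_t-\bar\beta_t)^2$ is at most $-8\log\kappa_t$. Almost surely, in all late stages,
$$\sum_t(\alpha_t-\bar\alpha_t)^2\le16K,\qquad\sum_t(\beta_t-\bar\beta_t)^2\le16K.\tag{4}$$

Truncate $\bar\alpha_t$ and $\bar\beta_t$ to $[-\delta,\delta]$, and let $u_t$ be the product of the truncated values. In a quiet stage, (4) and the Cauchy–Schwarz inequality give
$$\sum_t|\alpha_t\beta_t-u_t|\le\delta\sum_t\big(|\alpha_t-\bar\alpha_t|+|\beta_t-\bar\beta_t|\big)\le8\delta K\sqrt n=\tfrac18K\sqrt n .$$
Combining this with (3),
$$\sum_tg_tu_t\ge\tfrac18K\sqrt n>3\delta^2K\sqrt n\ge3\sqrt K\,\|u\|_2.$$
So $W\in L(u)$ in all late quiet stages, almost surely. The list $L(u)$ has fewer than $n$ elements and depends only on the actions in step 2.

**Step 3 identifies the word.** Condition on the history through step 2. Distinct words give distinct polynomials of degree less than $K$. Hence there are at most $nK$ values of $r$ at which $p_W$ agrees with $p_w$ for some $w\in L(u)\setminus\{W\}$. The probability that one of these values is drawn and the stage is quiet is at most
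$$nK\Big(\frac{1+\delta}2\Big)^m\le nK(3/4)^{\sqrt K}.$$
This is summable over stages.

Define a function $D_k$ of $V_k$ as follows. If exactly one word in $L(u)$ agrees with the announced value at $r$, let $D_k(V_k)$ be the part of that word occupying the position of $V_{k-1}$. Otherwise assign a fixed value. We have shown that, almost surely on $E_\infty$,
$$V_{k-1}=D_k(V_k)\quad\text{for all large }k.\tag{5}$$

**Conclusion.** Let $E_j$ be the event that every stage $k\ge j$ is quiet and satisfies the equality in (5). These events increase to $E_\infty$, up to a null set. On $E_j$, for every $k>j$,
$$V_j=\widehat V_{j,k}:=D_{j+1}\circ\cdots\circ D_k(V_k).$$
For each value $v$, quietness gives $\nu(E_j,\,V_j=v)\le(3/4)^{K_j}$, since $V_j$ records at least $K_j$ actions of player 1 in step 2. Using $\min(x,x')\le\sqrt{xx'}$,
$$\nu(E_j)\le(3/4)^{K_j/2}\sum_v\sqrt{\nu(V_j=v,\ \widehat V_{j,k}=v)}.$$
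The variable $\widehat V_{j,k}$ depends only on stage $k$. Sufficiency for prediction therefore implies
$$\nu(V_j=v,\ \widehat V_{j,k}=v)-\nu(V_j=v)\,\nu(\widehat V_{j,k}=v)\longrightarrow0\qquad(k\to\infty).$$
There are finitely many values $v$, so by the Cauchy–Schwarz inequality the upper limit of the sum is at most one. Hence $\nu(E_j)\le(3/4)^{K_j/2}$. Letting $j\to\infty$ gives $\nu(E_\infty)=0$. ∎

### Proof of Theorem 2

Again divide play into stages, with stage $k$ ending at $T_k$. Choose $K=K_k\ge\max(2^k,T_{k-1})$. Put $n=k$, $N=Kn$ and $\eta=1/(2\sqrt k)$, so that $\eta^2N=K/4$. Take a code $f$ from Lemma 1.

Let the $Y_k$ be independent and uniform on $\{0,1\}^{K_k}$, and put $Y=(Y_k)$. Given $Y$, all moves are independent signs. Stage $k$ has two phases.

1. The players alternate, making $N$ moves each. Player $i$'s $t$th move, $x_t^i$, has mean $\eta f_t(Y_k)$.
2. For each coordinate $s\in\{-1,1\}$ of $Y_1,\dots,Y_k$, player 1 makes $k^2$ moves with mean $\eta s$.

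Let $\mu$ be the law of the moves. It is a play because only one player moves at a time.

In phase 2, the majority of the $k^2$ moves differs from $s$ with probability at most $e^{-k/8}$. Each coordinate of $Y$ is therefore almost surely the limit of its successive majorities, and we regard $Y$ as a tail-measurable function of the path. Each $\mu_Y$ has a trivial tail by Kolmogorov's zero-one law. Thus $Y$ generates the tail field up to null sets. Under both $\mu$ and $\mu_Y$, all conditional means from stage $k$ onward are at most $1/(2\sqrt k)$ in absolute value. This gives merging and proves part 1.

For part 2, let $P$ be the joint law of the independent types and the path. Any property of paths that holds $\mu$-almost surely also holds $P$-almost surely. Let $E$ be the event in the statement.

In phase 1 of stage $k$, let $u_t^i$ be the mean prescribed by player $i$'s type for his $t$th move. By Chebyshev's inequality,
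$$\mu\Big(\sum_tx_t^if_t(Y_k)<\tfrac12\eta N\Big)\le\frac{16}K,\qquad P\Big(\sum_t(x_t^i-u_t^i)f_t(F_k(\theta))>\tfrac14\eta N\Big)\le\frac{64}K,$$
where $F_k(\theta)$ is the guess of $Y_k$. For the second bound, condition on $\theta$, which makes the sum a martingale. Almost surely on $E$, in all late stages, we therefore have
$$\langle u^i,f(Y_k)\rangle\ge\tfrac14\eta N=\tfrac18\sqrt{KN},\qquad i=1,2 .$$
Phase 1 occupies at least half of the periods elapsed at its end. Convergence of the average discrepancy thus gives $\|u^i\|_2^2=o(N)$ on $E$. Writing $L_i=L(u^i)$, we conclude that, almost surely on $E$,
$$Y_k\in L_1\cap L_2\quad\text{for all large }k.\tag{6}$$

Let $H$ be the history at the end of phase 1. The list $L_i$ is a function of $H$ and $\theta_i$, so $L_1$ and $L_2$ are independent given $H$. Put $q_i(w)=P(w\in L_i\mid H)$, and define the public list
$$L_0(H)=\{w:q_1(w)\ge1/(nK)\},$$
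taken to be empty on histories of $P$-probability zero. Since $\sum_wq_i(w)\le n$, this list has at most $n^2K$ elements. Moreover,
$$P(L_1\cap L_2\not\subseteq L_0\mid H)\le\sum_{w\notin L_0}q_1(w)q_2(w)\le1/K .$$
By (6) and the Borel–Cantelli lemma, $Y_k\in L_0(H)$ in all late stages, almost surely on $E$.

This last property concerns the path alone, so we can estimate it under $\mu$. Compare the law of $(Y_k,H)$ with the law in which the moves of phase 1 are instead fresh fair tosses. Under the latter, $Y_k$ is uniform and independent of $H$. The likelihood ratio is $\prod_{i,t}(1+\eta x_t^if_t(Y_k))$, with second moment $(1+\eta^2)^{2N}\le e^{K/2}$. Hence
$$\mu(Y_k\in L_0(H))\le\big(n^2K\,2^{-K}e^{K/2}\big)^{1/2}.$$
This is summable, since $\sqrt e<2$. Thus $P(E)=0$.

Finally, natural independent types for $\mu'$ would determine $Y$. They would also satisfy $d_t(\mu,\mu_\theta)\to0$, by learnability and the Blackwell–Dubins theorem. This would give $P(E)=1$. ∎

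### Proof of Corollary 1

Suppose that after period $T$ at most one player has a choice in each period. Refine the tail representation $(\mu_\theta)$ by the history $h$ of length $T$. The components $\mu_\theta(\cdot\mid h)$ are plays. They have trivial tails, and after $T$ their forecasts are those of $\mu_\theta$. So they form a natural type space.

If only player $i$ has choices after $T$, these components can be generated by independent types. Each player's type lists an independent draw from his mixed action at every history of length less than $T$. Player $i$'s type also lists, independently for each history $h$ of length $T$ and positive probability, a tail component drawn from the posterior given $h$. He follows that component after $h$.

For the converses, suppose first that simultaneous choices occur infinitely often. Then some fixed pair of players chooses simultaneously infinitely often. Place the play of Theorem 1 in those periods, using two actions for each of these players, and fix all other actions. If instead two players each have infinitely many choices, place the play of Theorem 2 along a suitable sequence of their periods.

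Inserting fixed actions preserves naturalness of the tail representation. In any type space for the resulting play, almost every component respects the fixed actions. Deleting them from a natural type space would contradict the corresponding theorem. ∎

The next lemma, a sequential form of rejection sampling, is used for both remaining theorems.

**Lemma 3:** Let $\rho$ be the play of a bounded profile $\sigma$, with constant $c$, and let $\nu\ll\rho$.

1. There is a type space $(\nu_s)$ for $\nu$ with $\nu_s\ll\nu$ for almost every $s$.
2. If $\rho(B)>0$, there is a play $\nu'\ll\rho$ with $\nu'(B)=1$ and $\|\nu'-\rho\|\le2\rho(B^c)/c$.

**Proof:** For histories of positive $\rho$-probability, put
$$D(h)=\nu(h)/\rho(h),\qquad\underline D(h)=\min\{D(h,x):\sigma(x\mid h)>0\}.$$
Since $D$ is a martingale under $\rho$, we have $\underline D(h)\le D(h)$.

We generate histories $h_t$ together with numbers $U_t$, starting with $U_0$ uniform on $[0,1)$. At $h=h_t$ there are two cases.

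- If $U_t<\underline D(h)$, the players follow $\sigma$, and $U_{t+1}=U_t$.
- Otherwise the period is *forced*. The joint action $x$ and the number $U_{t+1}=u$ are drawn with density
$$\frac{\sigma(x\mid h)\,\mathbf 1\{\underline D(h)\le u<D(h,x)\}}{D(h)-\underline D(h)}.$$

By induction, $(h_t,U_t)$ has density $\rho(h)\mathbf 1\{0\le u<D(h)\}$. The path therefore has law $\nu$.

Let $s$ consist of $U_0$ and an independent sequence of uniform variables used for the forced draws. Given $s$, the number $U_t$ is a function of the history, and in each period the players use either $\sigma$ or a pure joint action. So the conditional law $\nu_s$ is a play.

The probability that no period after $t$ is forced equals $E_\rho[\inf_{r\ge t}\underline D(h_r)]$. Under $\rho$, the martingale $D(h_r)$ converges to $D_\infty=d\nu/d\rho$. Whenever $D(h_r)-\underline D(h_r)>\varepsilon$, it falls by more than $\varepsilon$ with conditional probability at least $c$. By the conditional Borel–Cantelli lemma, this inequality holds only finitely often. Thus $\underline D(h_r)\to D_\infty$, and by monotone convergence the preceding probability tends to $E_\rho D_\infty=1$.

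For almost every $s$, therefore, only finitely many periods are forced, $\nu_s$-almost surely. On paths through $h$ with no later forced period, $\nu_s$ is dominated by $\rho(\cdot\mid h)$. Hence $\nu_s\ll\rho$. Also $\nu_s(D_\infty>0)=1$ for almost every $s$, so $\nu_s\ll\nu$. This proves part 1.

For part 2, take $\nu=\rho(\cdot\mid B)$, and choose $s$ with $U_0<1/2$ and $\nu_s\ll\nu$. The play $\nu_s$ follows $\sigma$ at least until $\underline D<1/2$. If that happens under $\rho$, then with conditional probability at least $c$ the next history $h$ has $D(h)<1/2$, and hence $\rho(B^c\mid h)>1/2$. By Doob's inequality, such a history is reached with probability at most $2\rho(B^c)$. Thus $\|\nu_s-\rho\|\le2\rho(B^c)/c$. ∎

### Proof of Theorem 3

For part 1, let $B_1,B_2,\dots$ be the atoms of the tail field. Apply Lemma 3 to each $\mu(\cdot\mid B_j)\ll\mu$. Almost every resulting component is absolutely continuous with respect to some $\mu(\cdot\mid B_j)$. It therefore has a trivial tail, and $\mu$ merges with it by the Blackwell–Dubins theorem.

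For part 2, let $\rho=\int\rho_\theta\,d\lambda$ be the given type space, and let $\varphi=d\mu/d\rho$. Give $\theta$ the weight $E_{\rho_\theta}\varphi$, and put $\nu_\theta=\varphi\rho_\theta/E_{\rho_\theta}\varphi$. This represents $\mu$.

Apply Lemma 3 to $\nu_\theta\ll\rho_\theta$. Its construction is jointly measurable, and gives a type space $(\nu_{\theta,s})$ for $\mu$ with $\nu_{\theta,s}\ll\rho_\theta$ almost everywhere. These components have trivial tails.

Almost surely, the forecasts of $\nu_{\theta,s}$ approach those of $\rho_\theta$, and the forecasts of $\mu$ approach those of $\rho$, both by the Blackwell–Dubins theorem. Since $\rho$ merges with $\rho_\theta$, the triangle inequality gives learnability. ∎

### Proof of Theorem 4

Suppose $\mu(S)=1$, and let $\mu'\in\mathcal C$ be the play of $\sigma'$. Let player $i$'s type list an independent draw from $\sigma_i'(h)$ for each unsettled history $h$. At settled histories he follows $\sigma_i'$. Almost every type profile plays deterministically until it reaches a settled history $h$, and so has play $\mu'(\cdot\mid h)$. These components form a natural representation. This proves part 1.

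For part 2, let $\sigma$ be the profile of $\mu$. Call a play *regular* if its profile is completely mixed and agrees with $\sigma$ from some period on. Regular plays are equivalent to $\mu$.

They are also dense in $\mathcal C$. Switching to $\sigma$ after period $T$ replaces a density $\varphi$ by $E_\mu[\varphi\mid\mathcal F_T]$, and one can then mix slightly in the first $T$ periods. This approximation can keep the strategies arbitrarily close to the original ones through any prescribed period.

The conditions $\mu(\varphi=0)<1/k$ are open in $L^1(\mu)$. Hence the plays equivalent to $\mu$ form a dense $G_\delta$ subset of $\mathcal C$.

Fix two histories $v=(h,a,b)$ and $v'=(h,a',b)$ that differ only in player 1's last action. The *overlap* of an independent type space is the total mass of $\lambda^1_v\wedge\lambda^1_{v'}$.

**Lemma 4:** For every $\gamma>0$, there is a dense open set of plays $\mu'\in\mathcal C$, giving positive probability to $v$ and $v'$, for which every independent type space with components sufficient for prediction has overlap at most $\mu'(S\mid v)+\gamma$.

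**Proof:** Start with a regular play $\mu_0$, and fix a small $\varepsilon>0$. We find an open ball with the required property near $\mu_0$. Label two of player 2's actions $0$ and $1$. Choose $R$ with $(1-c)^R<\varepsilon$.

*A rare opportunity for player 2.* Take $T$ beyond $v$ and beyond the period from which $\mu_0$ follows $\sigma$. Let $\mathcal W$ consist of the extensions of $v$ of length $T$ all of whose extensions by $R+1$ periods are unsettled. Any other extension $w$ of $v$ of length $T$ has $\mu_0(S\mid w)\ge c^{R+1}$. By martingale convergence, we can therefore choose $T$ so that
$$\mu_0(\mathcal W\mid v)\ge1-\mu_0(S\mid v)-\varepsilon.\tag{7}$$

A *trigger* is a history obtained from a member of $\mathcal W$ by $R$ periods in which player 2 plays $0$. The triggers have total probability less than $\varepsilon$.

Every one-period extension of a trigger is unsettled, and there are finitely many of them. So there is a tail-measurable variable $Y$, with finitely many values in $[0,1]$, that is nonconstant under $\mu$ conditional on each of them. Choose $T'>T+R+1$ so large that $Y$ differs from its most likely value $y$, given the history of length $T'$, with $\mu_0$-probability less than $\varepsilon$.

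*The perturbation.* Modify the profile of $\mu_0$ in two ways.

1. At a trigger $x$, player 2 plays $1$ with probability $p_x$ and $0$ otherwise. For each action $e$ of player 1, choose two different values of $Y$ that are possible after $(x,e,0)$ and $(x,e,1)$, respectively. From each of these histories, continue with a play from Lemma 3 under which $Y$ has the chosen value almost surely. Redefine $y$ to be that value on all its extensions of length $T'$.
2. After each history of length $T'$ that passes through no trigger, continue with the play given by Lemma 3(2) for the event $\{Y=y\}$.

The resulting play $\mu_1$ belongs to $\mathcal C$ and satisfies
$$\|\mu_1-\mu_0\|\le\varepsilon+2\varepsilon/c,\qquad\mu_1(Y=y)=1.$$

Let $s$ range over player 1's finitely many pure continuation strategies through period $T'$. Write $m(v,s)$ for the expectation of $y$ when play starts at $v$, player 1 uses $s$, and player 2 uses his modified strategy. Define $m(v',s)$ likewise. Call $s$ *exposed* if, starting from $v$, it is consistent with some history in $\mathcal W$.

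An exposed strategy reaches some trigger $x$ with positive probability. The coefficient of $p_x$ in the affine function $m(v,s)$ is then nonzero. The numbers $m(v',s')$ do not depend on the $p_x$ at all. By avoiding finitely many hyperplanes, we can choose the $p_x$ and $\xi>0$ so that
$$|m(v,s)-m(v',s')|>2\xi\qquad\text{for all exposed }s\text{ and all }s'.\tag{8}$$

Take a regular play very close to $\mu_1$, with strategies very close to the modified ones through $T'$. Take a sufficiently small ball around it. Every $\mu'$ in this ball gives positive probability to all histories of length $T'$. It satisfies (8), with $m$ now computed from player 2's strategy under $\mu'$. It also satisfies
$$E_{\mu'}\big[|Y-y|\,\big|\,v\big]<\xi\varepsilon,\qquad E_{\mu'}\big[|Y-y|\,\big|\,v'\big]<\xi\varepsilon,\qquad\mu'(\mathcal W\mid v)>\mu_0(\mathcal W\mid v)-\varepsilon.\tag{9}$$

*The overlap.* Consider an independent type space for such a $\mu'$, with components sufficient for prediction. Then $Y=F(\theta_1,\theta_2)$ almost surely, where $F(\theta)=E_{\mu_\theta}Y$. Player 2's posterior is the same after $v$ and $v'$. Put
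$$g(\theta_1)=\int F(\theta_1,\theta_2)\,d\lambda_v^2(\theta_2).$$

Given $v$, let player 1 carry out his randomizations through $T'$ in advance, thereby drawing a pure strategy $s$. The pair $(\theta_1,s)$ is independent of $\theta_2$. Averaging over $\theta_2$ gives player 2's behavior strategy under $\mu'$. Therefore
$$E[Y\mid\theta_1,s,v]=g(\theta_1),\qquad E[y\mid\theta_1,s,v]=m(v,s).$$
By (9) and Markov's inequality, $|g(\theta_1)-m(v,s)|\le\xi$ except with conditional probability at most $\varepsilon$. The same holds at $v'$, with the same function $g$.

Let $B$ be the set of $\theta_1$ for which $g(\theta_1)$ is within $\xi$ of some $m(v',s')$. Then $\lambda^1_{v'}(B^c)\le\varepsilon$. Given $v$, the strategy $s$ is exposed with probability at least $\mu'(\mathcal W\mid v)$. So (8) gives
$$\lambda_v^1(B)\le\varepsilon+1-\mu'(\mathcal W\mid v).$$
The overlap is at most $\lambda_v^1(B)+\lambda^1_{v'}(B^c)$. By (7) and (9), this is at most $\mu_0(S\mid v)+4\varepsilon$.

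As $\varepsilon\to0$, the ball can be taken arbitrarily close to $\mu_0$, so $\mu'(S\mid v)$ is uniformly close to $\mu_0(S\mid v)$ on it. For small $\varepsilon$ the required bound follows. ∎

Intersect the sets in Lemma 4 over all $v,v'$ and rational $\gamma>0$, and do the same with the players' roles exchanged. Intersect also with the plays equivalent to $\mu$. By Baire's theorem, the result is a dense $G_\delta$ set. Let $\mu'$ belong to it, and take an independent type space for $\mu'$ with components sufficient for prediction.

Fix $h$. Write $x(a)=\sigma_1^\theta(a\mid h)$, and let $\bar x(a)$ be its mean under $\lambda_h^1$. The posterior after $(h,a,b)$ has density $x(a)/\bar x(a)$ with respect to $\lambda_h^1$. If $a\ne a'$ and $\bar x(a)\ge\bar x(a')$, the overlap bound gives
$$E[\min(x(a),x(a'))\mid h]\le\bar x(a)\,\mu'(S\mid h,a,b)\qquad\text{for every }b.$$
Averaging over $b$ with player 2's probabilities bounds the left side by $\mu'(S\mid h)$. Since $1-\max_ax(a)$ is at most the sum of $\min(x(a),x(a'))$ over distinct pairs, (1) follows. The argument for player 2 is the same.

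Finally, suppose this type space were learnable. By the Blackwell–Dubins theorem, player 1's mixed actions $x_t$ would then approach those of $\sigma$. Hence $\liminf_t(1-\max_ax_t(a))\ge c$ almost surely. For $0<\gamma<1$, inequality (1) gives
$$E\Big[\big(1-\max_ax_{t+1}(a)\big)\,\mathbf 1\{\mu'(S\mid\mathcal F_t)\le\gamma\}\Big]\le|A^1|^2\gamma .$$
The indicator converges to $\mathbf 1_{S^c}$. Fatou's lemma yields $c\,\mu'(S^c)\le|A^1|^2\gamma$ for every such $\gamma$, so $\mu'(S)=1$. This is impossible, because $\mu'$ is equivalent to $\mu$ and $\mu(S)<1$. ∎
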